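# One prior for all rates in lossy source coding under average distortion

Claude

*Autonomous unpublished manuscript*

### Abstract

*The one shot bounds of Elkayam and Feder use a functional $\tilde D(w,Q_Y)$ whose prior $Q_Y$ is optimized anew at each rate. We ask how much rate is lost when one prior must serve a whole interval of rates. For arbitrary finite sources the answer is an exact Kraft inequality, and the worst-case loss on an interval of $\ell$ nats is $\log(1+\ell)$. Next we consider a finite memoryless source on a compact interval of positive rates, where the optimal output distribution is unique, has full support and is not constant. The redundancy at blocklength $n$ then doubles, from $\frac12\log n$ to $\log n$. Under two further nondegeneracy conditions, which hold for the biased binary source with Hamming distortion, we also find the constant term, both for $\tilde D$ and for actual random codes. The converse covers all priors with memory, and one-parameter mixtures of memoryless priors meet it.*

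## I. Introduction

A random code is determined by its size and by the prior from which its words are drawn. Elkayam and Feder [1] described its performance through one functional, $\tilde D(w,Q_Y)$. The distortion of a random code is a weighted integral of this functional over $w$. Its minimum over $Q_Y$ at $w=e^{-R}$ is a converse for all codes of rate $R$. Each prior therefore has a distortion-rate curve of its own, and the converse is the lower envelope of these curves.

We ask how closely a single curve can follow the envelope. The question arises when the codeword generator is fixed before the rate is known, or when codes of different rates are obtained by subsampling one stored codebook. For memoryless sources, Ordentlich and Shayevitz [2] showed that the loss vanishes to first order. We determine it in three steps.

1. **Arbitrary finite sources.** A nondecreasing list of rates can match the envelope at prescribed points, for every source, exactly when a Kraft inequality holds (Theorem 1).
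2. **Memoryless sources.** Suppose the optimal output distribution is unique and has full support on a compact interval of positive rates. One prior then loses $O(1)$ nats if that distribution is constant, and $\frac12\log n+O(1)$ nats otherwise (Theorem 3).
3. **The constant term.** Under two more nondegeneracy conditions, the redundancy obeys a second Kraft inequality with an explicit weight (Theorem 4). Achievability and converse agree to $o(1)$ nats, also for subsampled codebooks (Corollaries 5 and 6).

### A. Notation

Logarithms are natural, $\gamma$ is Euler's constant, and $t^+=\max(t,0)$. Sequences of length $n$ are written in bold, and their rates and distortions are not divided by $n$. The Euclidean norm is $|\cdot|$, and $\varphi_v$ is the centered normal density of variance $v$. Positive constants $c,C$ may change from line to line and never depend on $n$.

## II. Problem setting

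The source $P_X$ has full support on a finite set $\mathcal X$. The reproduction alphabet $\mathcal Y$ is finite, and $d:\mathcal X\times\mathcal Y\to[0,\infty)$. We use the variational form from [1, Sec. V] as the definition:
$$
\tilde D(w,Q_Y)=\min\big\{\mathbb E_{P_X\times W}\,d(X,Y):\ W(y|x)\le Q_Y(y)/w\ \text{ for all }x,y\big\}. \tag{1}
$$
The envelope is $\hat D(R)=\min_{Q_Y}\tilde D(e^{-R},Q_Y)$.

Let $\bar D(M,Q_Y)$ be the expected distortion of a code with $M$ independent words drawn from $Q_Y$. The rates that a prior needs for distortion $z$ are
$$
\tilde R(z,Q_Y)=\min\{r\ge0:\tilde D(e^{-r},Q_Y)\le z\},\qquad
\bar R(z,Q_Y)=\min\{\log M:\bar D(M,Q_Y)\le z\},
$$
with $\min\emptyset=\infty$.

Each functional is the mean distortion of a selected reproduction $\hat Y$. The minimizing channel in (1) fills the reproduction symbols in order of increasing distortion. Hence, with $q=Q_Y\{d(x,Y)\le\tau\}$,
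$$
\mathbb P\{d(x,\hat Y)>\tau\}=
\begin{cases}(1-e^rq)^+&\text{for }\tilde D(e^{-r},Q_Y),\\ (1-q)^M&\text{for }\bar D(M,Q_Y).\end{cases} \tag{2}
$$

## III. One shot bounds

**Theorem 1 (One shot Kraft inequality).** Let $0\le R_1<\dots<R_m$ and $0\le r_1\le\dots\le r_m$. Put $k_j=e^{R_j}$ and $k_0=0$. Every pair $(P_X,d)$ has a prior satisfying
$$\tilde D(e^{-r_j},Q_Y)\le\hat D(R_j),\qquad j=1,\dots,m,$$
if and only if
$$\sum_{j=1}^m(k_j-k_{j-1})\,e^{-r_j}\le1. \tag{3}$$

For the code sizes $k_j=j$, the condition reads $\sum_je^{-r_j}\le1$.

**Corollary 2.** Fix an interval of rates of length $\ell$. The least $\kappa\ge0$ such that every $(P_X,d)$ has a prior with $\tilde D(e^{-R-\kappa},Q_Y)\le\hat D(R)$ throughout the interval is $\log(1+\ell)$.

*Proof of Theorem 1.* Write $w_j=e^{-r_j}$ and $w_{m+1}=0$.

Assume (3). Let the prior $Q_j$ and the channel $W_j\le k_jQ_j$ attain $\hat D(R_j)$. By summation by parts, the measure $\sum_i(w_i-w_{i+1})k_iQ_i$ has mass at most one. Let $Q_Y$ be its normalization. Then
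$$W=w_j^{-1}\sum_{i\ge j}(w_i-w_{i+1})W_i$$
is a channel bounded by $Q_Y/w_j$. Its distortion is an average of the numbers $\hat D(R_i)$, $i\ge j$, so it is at most $\hat D(R_j)$.

For necessity, let $X$ be uniform on $\mathbb Z_N$ and fix $0<\epsilon<1$. For each $j$, include $N$ reproduction symbols of level $j$, one for each translate of an arc with $\lceil N/k_j\rceil$ points. A symbol of level $j$ has distortion $\epsilon^j$ if its arc contains $x$, and distortion $1$ otherwise. The uniform prior on level $j$ shows that $\hat D(R_j)\le\epsilon^j$.

Suppose $Q_Y$ meets all the requirements and gives mass $\mu_i$ to level $i$. Any distortion above $\epsilon^j$ is at least $\epsilon^{j-1}$. The channel attaining $\tilde D(w_j,Q_Y)$ therefore has $\mathbb P\{d\le\epsilon^j\}\ge1-\epsilon$. The constraint in (1) gives
$$(1-\epsilon)w_j\le\sum_{i\ge j}\mu_i\Big(\frac1{k_i}+\frac1N\Big).$$
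Multiply by $k_j-k_{j-1}$ and sum over $j$. The sum in (3) is then at most $(1+k_m/N)/(1-\epsilon)$. Let $N\to\infty$ and $\epsilon\to0$. ∎

*Proof of Corollary 2.* On a finite grid with $r_j=R_j+\kappa$, the sum in (3) is
$$e^{-\kappa}\Big(1+\sum_{j\ge2}\big(1-e^{R_{j-1}-R_j}\big)\Big).$$
Its supremum over grids is $e^{-\kappa}(1+\ell)$. The priors that work at a given rate form a compact set. If every finite grid has a common prior, so does the interval. ∎

## IV. Memoryless sources

### A. Assumptions

From now on the source is $P_X^n$, the distortion is additive, and a prior is any distribution on $\mathcal Y^n$. We parametrize the rate-distortion curve by its slope $-\lambda$ and fix $\Lambda=[\lambda_1,\lambda_2]$ with $0<\lambda_1<\lambda_2$. Let $Z_{\lambda,Q}(x)=\sum_yQ(y)e^{-\lambda d(x,y)}$.

**(A1)** $|\mathcal Y|\ge2$. For every $\lambda$ in a neighborhood of $\Lambda$, the function $Q\mapsto\mathbb E\log Z_{\lambda,Q}(X)$ has a unique maximizer $Q_\lambda$, and $Q_\lambda$ has full support.

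Put $Z_\lambda=Z_{\lambda,Q_\lambda}$ and $\imath(x;y)=-\lambda d(x,y)-\log Z_\lambda(x)$. The optimality condition is
$$\sum_xP_X(x)e^{\imath(x;y)}=1\quad\text{for every }y. \tag{4}$$
Thus $P_X(x)Q_\lambda(y)e^{\imath(x;y)}$ is a joint law with marginals $P_X$ and $Q_\lambda$. Single-letter expectations refer to this law. The point $(D_\lambda,R_\lambda)=(\mathbb E\,d,\mathbb E\,\imath)$ lies on Shannon's rate-distortion curve [3].

The vectors $e^{-\lambda d(\cdot,y)}$, $y\in\mathcal Y$, are linearly independent. Indeed, the coefficients of a linear relation would sum to zero by (4), and adding a small multiple of them to $Q_\lambda$ would give another maximizer. The Hessian in (A1) is therefore negative definite, and $Q_\lambda$ is real analytic in $\lambda$. It also follows that $d$ is not a function of $x$ plus a function of $y$, so $R_\lambda>0$.

Define
$$
\psi(y)=\partial_\lambda\log Q_\lambda(y),\qquad \phi(x)=\mathbb E[\psi(Y)|X=x],\qquad u(x)=\lambda\,\partial_\lambda\log Z_\lambda(x)-\log Z_\lambda(x),
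$$
$$
v=\mathbb E\operatorname{Var}(d\,|X)>0,\qquad a=\mathbb E\,\phi(X)^2,\qquad b=\operatorname{Var}u(X).
$$
Let $\omega=-\partial_\lambda\imath=d-\mathbb E[d|X]+\phi(X)$. Then
$$
\imath=u-\lambda\omega,\quad \mathbb E[\omega|X]=\phi,\quad \mathbb E\,\omega^2=v+a,\quad \mathbb E[\omega|Y]=0,\quad \mathbb E\operatorname{Cov}(d,\psi|X)=-a. \tag{5}
$$
The first three identities follow from the definitions. The fourth is the derivative of (4), and the fifth restates $\mathbb E[\omega\psi]=0$. In particular $\mathbb E\phi=0$ and $\mathbb Eu=R_\lambda$. Also $\partial_\lambda D_\lambda=\mathbb E[\omega(\psi-\omega)]=-(v+a)$, so $R_\lambda$ is strictly increasing.

For the constant term we need two more conditions.

**(A2)** The map $\lambda\mapsto Q_\lambda$ is one-to-one on $\Lambda$ and its derivative does not vanish.

**(A3)** $b>0$ for at least one $\lambda\in\Lambda$.

By linear independence, (A2) implies $a>0$.

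Let $h$ be the largest number of which all differences $d(x,y)-d(x,y')$ are integer multiples, with $h=0$ if there is none. Put $\Delta=\lambda h$ and
$$
J(\lambda)=\lambda\sqrt{a(v+a)}\;\frac{\sinh(\Delta/2)}{\Delta/2}\;\exp\Big(\frac{b}{2\lambda^2(v+a)}-\frac12\Big). \tag{6}
$$
Expressions in $\Delta$ are read as limits when $h=0$.

### B. Redundancy of a single prior

Let $(R^\star,c^\star)$ stand for either $(\tilde R,1)$ or $(\bar R,\gamma)$. Every statement below holds for both. Define
$$
\rho_n(\lambda,Q)=R^\star(nD_\lambda,Q)-nR_\lambda,\qquad \rho_n(\Lambda)=\inf_Q\sup_{\lambda\in\Lambda}\rho_n(\lambda,Q).
$$

**Theorem 3.** Assume (A1).

1. $\inf_Q\rho_n(\lambda,Q)=\frac12\log n+O(1)$, uniformly on $\Lambda$.
2. If $Q_\lambda$ is constant on $\Lambda$, then $\rho_n(\Lambda)=\frac12\log n+O(1)$. Otherwise $\rho_n(\Lambda)=\log n+O(1)$.

**Theorem 4 (Asymptotic Kraft inequality).** Assume (A1)–(A3).

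1. Let $\kappa$ be continuous with $\int_\Lambda Je^{-\kappa}\,d\lambda<1$. There is a probability density $\pi$ such that, for all large $n$, the prior $Q^{(n)}=\int Q_\theta^n\,\pi(\theta)\,d\theta$ satisfies
$$\rho_n(\lambda,Q^{(n)})\le\log n+\kappa(\lambda)-c^\star\quad\text{for all }\lambda\in\Lambda.$$
2. Let $Q^{(n)}$ be arbitrary priors, along any sequence of blocklengths tending to infinity. Put $\kappa(\lambda)=\limsup_n[\rho_n(\lambda,Q^{(n)})-\log n+c^\star]$. Then $\int_\Lambda Je^{-\kappa}\,d\lambda\le1$.

Taking $\kappa$ constant gives the minimax redundancy.

**Corollary 5.** Under (A1)–(A3),
$$\rho_n(\Lambda)=\log n+\log\int_\Lambda J(\lambda)\,d\lambda-c^\star+o(1).$$

For a list $\mathcal C$ of words, of any length and with repetitions allowed, let $R^{\mathcal C}(z)$ be the least $\log M$ for which a uniformly chosen set of $M$ entries has expected distortion at most $z$.

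**Corollary 6 (Subsampled codebooks).** Under (A1)–(A3),
$$\inf_{\mathcal C}\sup_{\lambda\in\Lambda}\big[R^{\mathcal C}(nD_\lambda)-nR_\lambda\big]=\log n+\log\int_\Lambda J(\lambda)\,d\lambda-\gamma+o(1).$$

*Example.* Take a Bernoulli($p$) source with Hamming distortion, where $p<\frac12$, and distortion levels $D\in[D_1,D_2]\subset(0,p)$. Here $\lambda=\log\frac{1-D}D$, $Q_\lambda(1)=\frac{p-D}{1-2D}$, $Z_\lambda(x)=\frac{P_X(x)}{1-D}$ and $h=1$. With $\mathsf V(t)=t(1-t)\log^2\frac{1-t}t$,
$$v+a=D(1-D),\qquad \sqrt a=\frac{D(1-D)(1-2p)}{(1-2D)\sqrt{p(1-p)}},\qquad b=\mathsf V(p).$$
All three assumptions hold, and
$$\int_\Lambda J\,d\lambda=\frac{1-2p}{\sqrt{p(1-p)}}\int_{D_1}^{D_2}\exp\Big(\frac{\mathsf V(p)}{2\mathsf V(D)}-\frac12\Big)dD.$$

### C. The score of the selected word

Both proofs use the same reformulation. Put $I(\mathbf x,\mathbf y)=\sum_k\imath(x_k;y_k)-nR_\lambda$ and $\hat I=I(\mathbf X,\hat{\mathbf Y})$. Then $|\hat I|=O(n)$ and
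$$\lambda\big(\mathbb E\,d(\mathbf X,\hat{\mathbf Y})-nD_\lambda\big)=-\mathbb E\hat I. \tag{7}$$
The distortion target is met exactly when $\mathbb E\hat I\ge0$.

Let $V$ be an independent variable, uniform on $[0,1]$ in the case of $\tilde R$ and standard exponential in the case of $\bar R$. Its survival function $S$ is convex, its density is denoted by $f$, and $\mathbb E\log V=-c^\star$. For a prior $Q$ used at rate $r$, with $M=\lfloor e^r\rfloor$, equation (2) gives
$$\mathbb P\{\hat I<j\,|\,\mathbf x\}=S(L_{\mathbf x}(j))+O(e^{-r}),\qquad L_{\mathbf x}(j)=e^rQ\{I(\mathbf x,\mathbf Y)\ge j\}. \tag{8}$$

Let $\xi=\sqrt n\,(\text{type of }\mathbf x-P_X)$, and put
$$\xi_1=n^{-1/2}\sum_k\phi(x_k),\qquad \xi_2=n^{-1/2}\sum_k(u(x_k)-R_\lambda).$$
Under (A2), define
$$H=\frac{\xi_1^2}{2a}-\frac{\xi_2^2}{2\lambda^2(v+a)},\qquad \sigma=\lambda\sqrt{a(v+a)},\qquad \beta=\frac\Delta{1-e^{-\Delta}}.$$
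Since $\mathbb E\xi_1^2=a$ and $\mathbb E\xi_2^2=b$, formula (6) says
$$J=(\sigma/\beta)\,e^{\Delta/2-\mathbb EH}. \tag{9}$$

For fixed $\mathbf x$, the values of $I$ lie in a coset $\Gamma_{\mathbf x}$ of $\Delta\mathbb Z$; we set $\Gamma_{\mathbf x}=\mathbb R$ if $h=0$. Write $\lfloor\cdot\rfloor_{\mathbf x}$ and $\lceil\cdot\rceil_{\mathbf x}$ for rounding to $\Gamma_{\mathbf x}$. For a function $t(\mathbf x)$, the reference score $I^t=\lfloor t(\mathbf X)-\log V\rfloor_{\mathbf X}$ satisfies
$$\mathbb P\{I^t<j\,|\,\mathbf x\}=S(L^t_{\mathbf x}(j)),\qquad L^t_{\mathbf x}(j)=e^{t(\mathbf x)-\lceil j\rceil_{\mathbf x}}. \tag{10}$$
Lemma 3 in the appendix shows that the rounding phase becomes uniform at all slopes outside a countable set $\mathcal N$.

## V. Achievability bound

**Proposition 7.** Assume (A1). Let $\lambda\in\Lambda$, $\theta=\lambda+s/\sqrt n$, and
$$B=\sqrt n\,e^{nR_\lambda+j}\,Q_\theta^n\{I(\mathbf x,\mathbf Y)\ge j\}.$$

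1. If $|s|\le1$, $|\xi|\le n^{1/5}$, $|j|\le\sqrt n$ and $n$ is large, then $B\ge e^{-C(1+|\xi|^2)}$.
2. Suppose $s$ is fixed, $\lambda$ and $\xi$ converge as $n\to\infty$, and $j\in\Gamma_{\mathbf x}$ stays bounded. Then, with limiting values on the right,
$$\liminf B\ge\beta\,e^{s\xi_1-as^2/2}\,\varphi_{\lambda^2v}(\xi_2-\lambda\xi_1+\lambda as).$$

*Proof.* Let $W(y|x)=Q_\theta(y)e^{-\lambda d(x,y)}/Z_{\lambda,Q_\theta}(x)$. A change of measure gives
$$B=\prod_k\frac{Z_{\lambda,Q_\theta}(x_k)}{Z_\lambda(x_k)}\cdot\sqrt n\;\mathbb E_{W^n(\cdot|\mathbf x)}\big[e^{-(I-j)}\mathbf 1\{I\ge j\}\big].$$
The ratio $Z_{\lambda,Q_\theta}/Z_\lambda$ has derivative $\phi$ at $\theta=\lambda$. By (4), its $P_X$-mean is one for every $\theta$. For bounded $s$, the logarithm of the product is therefore
$$s\xi_1-as^2/2+O\big((1+|\xi|)/\sqrt n\big).$$
By (5), under $W^n(\cdot|\mathbf x)$ the sum $I$ has mean $\sqrt n(\xi_2-\lambda\xi_1+\lambda as)+O(1+|\xi|)$ and variance $n(\lambda^2v+o(1))$.

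Part 1 follows from Lemma 1 applied to the window $[j,j+C]$. Part 2 follows from Lemma 2. When $h>0$, apply that lemma at each point $j+k\Delta$, and use Fatou's lemma with $\Delta\sum_{k\ge0}e^{-k\Delta}=\beta$. ∎

*Proof of the upper bounds in Theorem 3.* Fix a constant $\kappa$ and consider either of two choices:

- the prior $Q_\lambda^n$ at rate $r=nR_\lambda+\frac12\log n+\kappa$;
- a mixture of the $Q_\theta^n$, with density bounded below near $\Lambda$, at rate $r=nR_\lambda+\log n+\kappa$.

In both cases $L_{\mathbf x}(j)\ge e^{\kappa-j-C(1+|\xi|^2)}$ in the range of Proposition 7(1). Now use $S(L)\le1/L$ in (8). The events $|\xi|>n^{1/5}$ and $\hat I<-\sqrt n$ have probability smaller than every power of $1/n$. Integrating the tail gives, for large $n$ and uniformly on $\Lambda$,
$$\mathbb E\big[((\kappa-\hat I)^+)^2\big]\le C, \tag{11}$$
where $C$ does not depend on $\kappa$. Thus $\mathbb E\hat I\ge0$ once $\kappa\ge\sqrt C$. If $Q_\lambda$ is constant, the first choice is a single prior for all of $\Lambda$. ∎

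*Proof of Theorem 4(1).* Extend $Je^{-\kappa}$ to a positive continuous function on a slightly larger interval. Take $\epsilon>0$ and an open set $O\supset\mathcal N$. If the enlargement, $\epsilon$ and the measure of $O$ are small enough, then
$$Je^{-\kappa}\exp(\epsilon+\lambda_2h\,\mathbf 1_O)$$
has integral at most one. Let $\pi$ be its normalization. This density is lower semicontinuous and bounded below.

Use the rate $r=nR_\lambda+\log n+\kappa(\lambda)-c^\star$. By (7) and compactness of $\Lambda$, it suffices to prove $\liminf\mathbb E\hat I\ge\epsilon$ whenever $\lambda=\lambda^{(n)}\to\lambda_0\in\Lambda$.

Completing the square gives
$$\int e^{s\xi_1-as^2/2}\,\varphi_{\lambda^2v}(\xi_2-\lambda\xi_1+\lambda as)\,ds=\frac{e^H}\sigma .$$
Put $t=H+\kappa(\lambda_0)-c^\star+\log(\pi(\lambda_0)\beta/\sigma)$. Proposition 7(2) and Fatou's lemma in $s$ show that
$$L_{\mathbf x}(j)\ge(1-o(1))\,L^t_{\mathbf x}(j).$$
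Passing to convergent subsequences shows that this is uniform for bounded $\xi$ and $j$.

By (8) and (10), after clipping to any fixed interval, $\hat I$ has asymptotically at least the mean of $I^t$. We may remove the clipping, by (11) and the bounded second moment of $I^t$. Hence $\liminf(\mathbb E\hat I-\mathbb EI^t)\ge0$.

Let $\delta_n\in[0,\Delta]$ be the mean loss from the rounding in $I^t$. By (9),
$$\mathbb EI^t=\kappa(\lambda_0)+\log\frac{\pi(\lambda_0)}{J(\lambda_0)}+\frac\Delta2-\delta_n+o(1).$$
If $\lambda_0\notin\mathcal N$, Lemma 3 gives $\delta_n-\Delta/2\to0$. If $\lambda_0\in\mathcal N$, the factor $e^{\lambda_2h}$ in $\pi$ covers the rounding loss. In both cases the lower limit is at least $\epsilon$. ∎

## VI. Converse bound

We bound the contribution of one word $\mathbf y$, integrated over all slopes. Since the bound holds for every word, it holds for every prior.

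Let $\nu$ be the type of $\mathbf y$. Write $\mathbb P_{\mathbf y}$ and $\mathbb E_{\mathbf y}$ for the law $P_X^n(\mathbf x)e^{I(\mathbf x,\mathbf y)+nR_\lambda}$ of $\mathbf X$. By (4), this is a product probability measure.

**Proposition 8.** Assume (A1). For large $n$, all $\lambda\in\Lambda$, all $\mathbf y$, all $m\ge1$ and all $j$,
$$\mathbb P_{\mathbf y}\{|\xi|\le m,\ j\le I\le j+1\}\le\frac{Cm^3}{\sqrt n\,(1+n|\nu-Q_\lambda|^2)}.$$

*Proof.* Let $\eta=\sqrt n\,|\nu-Q_\lambda|$. The laws $P_{X|Y=y}$ are linearly independent and their $Q_\lambda$-average is $P_X$. So $|\mathbb E_{\mathbf y}\xi|\ge c_0\eta$ for a constant $c_0>0$.

Suppose first that $\nu\ge Q_\lambda/2$. Split the positions into two parts, dividing the occurrences of each letter as evenly as possible. Each part contributes variance at least $cn$ to $I$, because $\imath(\cdot\,;y)$ is nonconstant for some $y$. If $c_0\eta\le2m$, the bound $C/\sqrt n$ of Lemma 1 suffices. Otherwise, $|\xi|\le m$ forces the contribution of one part to $\xi$ to deviate from its mean by at least $c_0\eta/4$. By Chebyshev's inequality this has probability at most $C/\eta^2$. Conditionally on that part, Lemma 1 applied to the other part gives the factor $C/\sqrt n$.

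In the remaining case, $\eta\ge c\sqrt n$. If $c_0\eta\le2m$, the claimed bound exceeds one for large $C$. Otherwise Hoeffding's inequality makes the probability exponentially small in $n$. ∎

*Proof of the lower bounds in Theorem 3.* Let $r=R^\star(nD_\lambda,Q)$ be finite. Take $t=\max(1,\lceil|\xi|\rceil)-3$. Since $\mathbb E|\xi|\le1$, we have $\mathbb Et\le-1$. By (2), $\mathbb P\{\hat I\ge j|\mathbf x\}\le L_{\mathbf x}(j)$. Therefore
$$0\le\mathbb E\hat I\le\mathbb Et+e^r\,\mathbb E_{P_X^n\times Q}(I-t)^+\le-1+e^{\rho_n(\lambda,Q)}\sum_{\mathbf y}Q(\mathbf y)\,\mathbb E_{\mathbf y}\big[e^{-I}(I-t)^+\big].$$
Sum Proposition 8 over the values of $t$ and over unit intervals of $I$. This gives
$$e^{-\rho_n(\lambda,Q)}\le\frac C{\sqrt n}\sum_{\mathbf y}\frac{Q(\mathbf y)}{1+n|\nu-Q_\lambda|^2}. \tag{12}$$
In particular $\rho_n(\lambda,Q)\ge\frac12\log n-C$.

If $Q_\lambda$ is not constant, one of its coordinates has derivative bounded away from zero on some subinterval. The integral of (12) over that subinterval is at most $C/n$. Hence $\rho_n(\Lambda)\ge\log n-C$. ∎

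For the constant term we choose $t$ to match the mixture of Section V. Fix a compact set $\Lambda_0\subset\Lambda\setminus\mathcal N$ and an integer $K$. We write $\epsilon_K$ for quantities tending to zero as $K\to\infty$, uniformly in $n$ and $\lambda$. Define
$$H_K=\begin{cases}H,&|\xi|\le K,\\ \lceil|\xi|\rceil,&|\xi|>K,\end{cases}\qquad t_0=\frac\Delta2-c^\star-\mathbb EH,\qquad t=t_0+H_K,$$
$$g(j)=e^{-j}\,\Delta\sum_{k\ge0}f(e^{k\Delta-j}),\qquad \Psi(\lambda,\mathbf y)=\mathbb E_{\mathbf y}\big[e^{-H_K}g(I-t)\big].$$
For $h=0$, read $g(j)=e^{-j}\int_0^\infty f(e^{p-j})\,dp$. In all cases $\int g=\beta$ and $g(j)\le Ce^{-|j|/2}$.

**Proposition 9.** Under (A1)–(A3),
$$\limsup_n\ \max_{\mathbf y}\ n\int_{\Lambda_0}\frac\sigma\beta\,\Psi(\lambda,\mathbf y)\,d\lambda\le1+\epsilon_K.$$

*Proof.* Take any sequence of words. Let $\lambda^{(n)}\in\Lambda_0$ minimize $|\nu-Q_\lambda|$. By (A2), for $\lambda\in\Lambda_0$,
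$$|\nu-Q_\lambda|\ge\tfrac12|Q_\lambda-Q_{\lambda^{(n)}}|\ge c|\lambda-\lambda^{(n)}|.$$
Substitute $\lambda=\lambda^{(n)}+s/\sqrt n$. By Proposition 8, the event $|\xi|>K$ contributes at most $C\sum_{m>K}m^3e^{-m}=\epsilon_K$. On $|\xi|\le K$, the integrand in $s$ is at most a constant, depending on $K$, times $(1+s^2)^{-1}$. We may therefore take upper limits pointwise in $s$.

Pass to a subsequence along which $\lambda^{(n)}\to\lambda_0\in\Lambda_0$ and $\sqrt n(\nu-Q_{\lambda^{(n)}})$ either converges or tends to infinity in norm. In the second case the remaining integrand tends to zero, by Proposition 8.

In the first case, put $\Omega=n^{-1/2}\sum_k\omega(X_k,y_k)$, so that $I/\sqrt n=\xi_2-\lambda\Omega$. Evaluate single-letter quantities at $\lambda_0$ and let $a'=\mathbb E[\phi u]$. Under $\mathbb P_{\mathbf y}$,
$$(\xi_1,\xi_2,\Omega)\ \Longrightarrow\ (G_1-as,\ G_2-a's,\ G_3),$$
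where the Gaussian vector $(G_1,G_2,G_3)$ does not depend on $s$.To see the drift, note that $s$ changes $\sqrt n(\nu-Q_\lambda)$ by $-sQ_\lambda\psi+o(1)$, and that $\mathbb E[\psi\phi]=a$ and $\mathbb E[\psi u]=a'$. The covariance is the average conditional covariance of $(\phi,u,\omega)$ given $Y$. By (5),
$$G_3\sim N(0,v+a),\qquad \operatorname{Cov}(G_3,G_1)=a,\qquad \operatorname{Cov}(G_3,G_2)=a'.$$
The drift and the covariance with $G_3$ are thus parallel. Consequently $\zeta=G_2-(a'/a)G_1$ is independent of $G_3$.

Choose a continuous, compactly supported function $F(\xi_1,\xi_2)$ with $0\le F\le e^{-H}$, equal to $e^{-H}$ on a neighborhood of the values allowed by $|\xi|\le K$. Let $A_s=G_2-a's-\lambda G_3$, with density $p_s$. By Lemmas 2 and 3, the upper limit of the integrand is at most
$$\sigma\,p_s(0)\,\mathbb E\big[F(G_1-as,G_2-a's)\,\big|\,A_s=0\big].$$
Here $\int g=\beta$ has cancelled the factor $1/\beta$.

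By Fatou's lemma, the integral of this expression over $s$ is at most
$$
\begin{aligned}
&\liminf_{\delta\to0}\frac\sigma{2\delta}\,\mathbb E\int F(G_1-as,G_2-a's)\,\mathbf 1\{|A_s|\le\delta\}\,ds\\
&\overset{(a)}=\frac\sigma a\,\mathbb E\int F\Big(p,\zeta+\frac{a'p}a\Big)\,\varphi_{\lambda^2(v+a)}\Big(\zeta+\frac{a'p}a\Big)\,dp\\
&\overset{(b)}\le\frac{\sigma}{a\sqrt{2\pi\lambda^2(v+a)}}\int e^{-p^2/(2a)}\,dp=1.
\end{aligned}
$$

- (a) substitutes $p=G_1-as$ and integrates out $G_3$, using its independence from $\zeta$. The limit follows by bounded convergence.
- (b) uses $F\le e^{-H}$. The second term of $H$ cancels the exponent of the normal density. ∎

*Proof of Theorem 4(2).* Let $\lambda\in\Lambda_0$, and suppose $r=R^\star(nD_\lambda,Q^{(n)})$ is finite. By (12), $r\ge nR_\lambda$ for large $n$, so the error in (8) is exponentially small. Writing $\rho_n=r-nR_\lambda$, we have
$$
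\begin{aligned}
0&\overset{(a)}\le\mathbb E\hat I\\
&\overset{(b)}\le\mathbb EI^t-\mathbb E\int f(L^t_{\mathbf X})L^t_{\mathbf X}\,dj+\mathbb E\int f(L^t_{\mathbf X})L_{\mathbf X}\,dj+o(1)\\
&\overset{(c)}\le\epsilon_K-1+\mathbb E\int f(L^t_{\mathbf X})L_{\mathbf X}\,dj+o(1)\\
&\overset{(d)}=\epsilon_K-1+e^{\rho_n-t_0}\sum_{\mathbf y}Q^{(n)}(\mathbf y)\Psi(\lambda,\mathbf y)+o(1).
\end{aligned}
$$

- (a) is (7).
- (b) integrates the convexity inequality $S(L^t)-S(L)\le f(L^t)(L-L^t)$ over $|j|\le n^2$, using (8) and (10). The remaining tails of $I^t$ and of $f(L^t)L^t$ are negligible, and $f(L^t)L\ge0$.
- (c) uses Lemma 3 when $h>0$. The mean rounding loss tends to $\Delta/2$, so $\mathbb EI^t=\mathbb E(H_K-H)+o(1)\le\epsilon_K+o(1)$. The first integral is a bounded, almost everywhere continuous function of the rounding phase. Its average over the phase is $\int f(e^j)e^j\,dj=1$. When $h=0$ there is no rounding and the integral equals one.
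- (d) follows from $\int_{-\infty}^If(L^t_{\mathbf x}(j))\,dj=e^{I-t}g(I-t)$, valid for $I\in\Gamma_{\mathbf x}$, and the change of measure from $P_X^n$ to $\mathbb P_{\mathbf y}$.

Lemma 3 applies to every convergent sequence of slopes in $\Lambda_0$, so the $o(1)$ terms are uniform there. By (9), $Je^{-c^\star-t_0}=\sigma/\beta$. Hence
$$(1-\epsilon_K-o(1))\,nJe^{-\rho_n-c^\star}\le n\frac\sigma\beta\sum_{\mathbf y}Q^{(n)}(\mathbf y)\Psi(\lambda,\mathbf y).$$
This also holds when $r=\infty$. Integrate over $\Lambda_0$, apply Proposition 9 and Fatou's lemma, and let $K\to\infty$. We obtain $\int_{\Lambda_0}Je^{-\kappa}\,d\lambda\le1$. Since $\mathcal N$ is countable, such compact sets exhaust $\Lambda$ up to measure zero. ∎

*Proof of Corollary 6.* Let the list have length $N$ and empirical distribution $Q$. A random set of $M<N$ entries misses a set of $Q$-mass $q$ with probability between
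$$\big((1-qN/(N-M))^+\big)^M\quad\text{and}\quad(1-q)^M.$$
So (8) holds for exponential $V$, with error $O(1/M+M/(N-M))$.

For achievability, take $N$ so large that this error is exponentially small and $Q$ can be chosen at least $1-1/n$ times the mixture. The proof of Theorem 4(1) is unchanged.

For the converse, we may assume that the redundancy is at most $2\log n$ throughout $\Lambda$. Shannon's converse gives $N\ge e^{nR_{\lambda_2}}$ and $e^{nR_\lambda}\le M\le n^2e^{nR_\lambda}$. The error is then exponentially small on every compact $\Lambda_0$ that excludes $\lambda_2$. The proof of Theorem 4(2) applies. ∎

## VII. Relation to known bounds

In [1] and its sequel [4], the prior is optimized for one rate at a time. Simulations reported in [1] indicate that priors with memory can then beat memoryless ones. Theorem 4 settles the corresponding optimization for an interval of rates under (A1)–(A3): memory beyond a one-parameter mixture is worth only $o(1)$ nats.

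The closest earlier work is that of Ordentlich and Shayevitz [2]. They draw a codebook from the uniform mixture of all memoryless priors and show that almost every subset approaches the rate-distortion curve. Their result is of first order and also covers an unknown source. Corollary 6 concerns a known source and the average over subsets. It gives the logarithmic and constant terms, with a matching converse. Mixture priors for unknown sources or distortion measures appear in [5]–[7]. We know of no earlier lower bound on the cost of an unknown rate alone.

The term $\frac12\log n$ at a single rate is due to Zhang, Yang and Wei [8], and we include Theorem 3(1) only for comparison. Proposition 7 is a variant of the ball estimates of Yang and Zhang [9]. The recent refinements in [10], [11] concern a single operating point.

The functional (1) is the fractional $k$-median cost. Chrobak, Kenyon, Noga and Young [12] showed that nested solutions can match the optimum at every size with a constant factor in size. The averaging of solutions and the levelled instance in our proof of Theorem 1 adapt ideas from their reduction to online bidding. Their solutions may change composition as they grow. A single prior cannot, and the factor becomes $1+\ell$.

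The form of Theorem 4 is borrowed from lossless universal coding, namely Rissanen's converse [13] and the Jeffreys prior theorem of Clarke and Barron [14]. Here the source is known and the rate is the parameter. The weight (6) contains $a$, the Fisher information of $Q_\lambda$ seen through the fixed backward channel. Its other factors account for the local spread of the distortion, the lattice span and the fluctuation of the source type.

## VIII. Concluding remarks

The cost of using one prior at all rates is described by a Kraft inequality, exactly in the one shot worst case and to $o(1)$ nats for memoryless sources satisfying (A1)–(A3). We have not determined the constant when (A2) or (A3) fails, and we have not treated rates at which the support of $Q_\lambda$ changes.

For a Gaussian source of unit variance with squared error, a formal evaluation of (6) gives $J\,|d\lambda|=|dD|/2$. This suggests that the codeword variance should be drawn uniformly. Our proofs use finite alphabets and do not cover that case.

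## Appendix: Technical lemmas

**Lemma 1.** Let $A_n$ be a constant plus a sum of at most $n$ independent, uniformly bounded variables, with variance at least $cn$. For large $n$, every unit interval has probability at most $C/\sqrt n$. Moreover, for $|p|\le n/C$,
$$\mathbb P\{A_n-\mathbb EA_n\in[p,p+C]\}\ge n^{-1/2}e^{-C(1+p^2/n)}.$$

*Proof.* The first claim follows from the Berry–Esseen theorem. For the second, tilt exponentially by $\tau=O(|p|/n)$ so that the centered sum has mean $p$. Its variance remains of order $n$. By Berry–Esseen, a sufficiently long window of fixed length has tilted probability at least $n^{-1/2}$. On that window, undoing the tilt costs at most a factor $e^{|\tau|(|p|+C)}$. ∎

The next lemma is the classical local limit theorem, proved by the method of [15, Ch. 10].

**Lemma 2.** Let $(A_n,B_n)\in\mathbb R\times\mathbb R^2$ be a constant plus a sum of $n$ independent vectors. Assume the following.

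- The summands fall into finitely many classes, whose proportions have positive limits.
- Each class has a common law on a fixed number of atoms. The positions converge and the masses have positive limits.
- $n^{-1/2}\mathbb E(A_n,B_n)$ converges.

Let $(A,B)$ be the Gaussian limit of $n^{-1/2}(A_n,B_n)$. Let $\mathbb G$ be the closed group generated by the differences of first coordinates of limiting atoms within a class. Suppose $\mathbb G\ne\{0\}$, and let $p_A$ be the density of $A$.

1. If $\mathbb G=\mathbb R$, then
$$\sqrt n\,\mathbb EF_n(A_n,B_n/\sqrt n)\to p_A(0)\,\mathbb E\Big[\int F(j,B)\,dj\ \Big|\ A=0\Big].$$
Here $|F_n(j,\cdot)|\le Ce^{-|j|/2}$, and $F_n(z_n)\to F(z)$ whenever $z_n\to z$, for almost every $z$ under the limiting measure.
2. If $\mathbb G=\Delta\mathbb Z$ and $A_n\in\Delta_n\mathbb Z$ with $\Delta_n\to\Delta$, then $\sqrt n\,\mathbb P\{A_n=0\}\to\Delta\,p_A(0)$.

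*Proof.* Let $\Phi_n(\alpha,\alpha')$ be the characteristic function of $n^{-1/2}(A_n,B_n)$. Fix $\alpha'$. Let $T$ be arbitrary in case 1, and $T=3\pi/(2\Delta)$ in case 2. For large $n$,
$$|\Phi_n(\alpha,\alpha')|\le Ce^{-c\alpha^2}\quad\text{for }|\alpha|\le T\sqrt n.$$
When $|\alpha|/\sqrt n$ is small, this follows from Taylor expansion. Elsewhere, the product of the moduli of the class characteristic functions is bounded away from one, by the definition of $\mathbb G$. Fourier inversion and dominated convergence prove part 2.

In case 1, the same argument gives
$$\sqrt n\,\mathbb E\big[k(A_n)e^{i\langle\alpha',B_n\rangle/\sqrt n}\big]\to p_A(0)\Big(\int k\Big)\,\mathbb E\big[e^{i\langle\alpha',B\rangle}\,\big|\,A=0\big]$$
for every continuous integrable $k$ with compactly supported Fourier transform. Apply this to $k_0(j)e^{i\alpha j}$, where
$$k_0(j)=\frac{\sin^2j}{j^2}+\frac{\cos^2j}{(j+\pi/2)^2}\ge\frac c{1+j^2}.$$
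By Lévy's continuity theorem, the laws of $(A_n,B_n/\sqrt n)$ weighted by $\sqrt n\,k_0$ converge weakly as finite measures. The functions $F_n/k_0$ are uniformly bounded, so part 1 follows from the extended continuous mapping theorem. ∎

**Lemma 3.** Under (A1) and (A3), there is a countable set $\mathcal N\subset\Lambda$ such that every $\lambda_0\in\Lambda\setminus\mathcal N$ has two properties.

1. At slope $\lambda_0$, the differences $\imath(x;y)-\imath(x';y)$ generate a dense subgroup of $\mathbb R$.
2. Suppose $h>0$ and $\lambda=\lambda^{(n)}\to\lambda_0$. View $\Gamma_{\mathbf X}/\Delta$ as a point of $\mathbb R/\mathbb Z$. Under $P_X^n$, the pair $(\xi,\Gamma_{\mathbf X}/\Delta)$ converges in law to a Gaussian vector and an independent uniform point.

*Proof.* For $x,x'\in\mathcal X$, put $\chi(\lambda)=\lambda^{-1}\log(Z_\lambda(x)/Z_\lambda(x'))$. Its derivative is $(u(x)-u(x'))/\lambda^2$. By (A3), we can fix a pair for which the analytic function $\chi$ is not constant. Let $\mathbb D$ be the rational span of the values of $d$. Then $\mathcal N=\{\lambda\in\Lambda:\chi(\lambda)\in\mathbb D\}$ is countable.

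After division by $\lambda_0$, the group in part 1 contains $\chi(\lambda_0)+d(x,y)-d(x',y)$, which is not in $\mathbb D$. It also contains every cross difference
$$d(x_1,y_1)-d(x_2,y_1)-d(x_1,y_2)+d(x_2,y_2).$$
One of these is a nonzero element of $\mathbb D$, since $d$ is not a function of $x$ plus a function of $y$. The group therefore contains two incommensurable numbers.

For part 2, fix $y_0$. Modulo one, $\Gamma_{\mathbf X}/\Delta$ is a constant plus the sum of the independent terms $\imath(X_k;y_0)/\Delta$. Since $h\in\mathbb D$, two limiting values of a term differ by an irrational number. At every nonzero integer frequency in this coordinate, the joint characteristic function with $\xi$ thus tends to zero. At frequency zero the central limit theorem applies. ∎
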